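# ON A GENERALIZED SPLITTING METHOD WITH STAGGERED GIBBS SWEEPS: TOTAL VARIATION ERROR O(log(1/p)/n) AFTER n RUNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the error made when generalized splitting is run $n$ times to sample conditionally on an event of probability $p$. L'Ecuyer, Botev, and Kroese bounded the total variation error by $\mathcal O(1/(p\sqrt n))$. Later bounds decrease faster in $n$, but involve unknown moments of the output size. We give an explicit resampling kernel for which these moments can be bounded in advance, with no mixing assumption. The model is written in terms of independent exponential variables, and the event, which is arbitrary, is enclosed in an increasing set. With splitting factor 2 and $\tau=\lceil\log_2(1/p)\rceil$ equally spaced levels, the error is then at most $2\tau/n$ in every dimension, and this order is attained. A run takes at most $2D\tau$ sweeps of the coordinates on average, where $D$ depends only on the event and the enclosing set. The factor $D$ can be as large as $1/p$. For a coherent system it is at most the number of minimal cuts, and for increasing events in fixed dimension it is polylogarithmic in $1/p$. Adding a rejection step makes the error exponentially small in the expected number of runs divided by $\tau$.

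## 1 INTRODUCTION

We are interested in drawing a random vector from its distribution $\mathbb Q$ conditional on an event $B$ of small probability $p$. Such draws show, for example, which combinations of failures typically bring down a reliable system. Plain rejection needs $1/p$ trials per draw. The *generalized splitting* (GS) algorithm of Botev and Kroese (2012) tries to avoid this cost by moving a branching population through nested sets that shrink to $B$, with Markov chain resampling inside each set.

L'Ecuyer, Botev, and Kroese (2018) analyzed the sampler that pools the outputs of $n$ independent GS runs and picks one pooled state at random. Let $\widehat{\mathbb Q}_n$ be the empirical distribution of the pool, let $\mathbb Q_n$ be the distribution of the picked state, and write $\|\mathbb Q_n-\mathbb Q\|=\sup_A|\mathbb Q_n[A]-\mathbb Q[A]|$. Their Proposition 3 and the proof of their Proposition 4 give

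$$\|\mathbb Q_n-\mathbb Q\|\le\frac{2\sqrt{2\pi}}{p\sqrt n},\qquad \sup_A\mathbb P\big[|\widehat{\mathbb Q}_n[A]-\mathbb Q[A]|>\varepsilon\big]\le4e^{-np^2\varepsilon^2/2}.\tag{1}$$

They observed that these bounds show no gain over plain rejection, and proposed the design of faster versions as further work.

The closest subsequent result is that of Botev and L'Ecuyer (2020). They obtained an $\mathcal O(1/n)$ error for $n$ nonempty runs. When runs are made until more than $t$ states are collected, they obtained an explicit $\mathcal O(t^{-3/2})$ bound and an asymptotic $\mathcal O(t^{-2})$ bound. The constants involve moments of the number $M$ of states returned by a run, which are left to be estimated by simulation. With poor kernels, the relative second moment of $M$ can equal $1/p$. Better rules for selecting among weighted candidates (Block and Polyanskiy 2023; Shin, Pang, and Jun 2026) likewise need control of the tail of $M$ to give a guarantee. For the related sequential Monte Carlo samplers, finite-sample bounds rest on a mixing time or a spectral gap (Marion, Mathews, and Schmidler 2023; Le Fay, Chopin, and Vihola 2026), or on mixing within the components of a mixture (Lee and Santana-Gijzen 2024). Global mixing fails even for a union of two half-planes, as we will see in Section 4.1.

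We obtain the missing control by a small change in the Gibbs sampler: during a sweep, the level is raised for each coordinate as soon as that coordinate has been resampled. This *staggered sweep* has the stationary distribution that GS requires, so the splitting algorithm and the pooled sampler stay as they are. It needs a representation of the model by independent exponentials and an increasing set $G\supseteq B$. Both always exist. With splitting factor 2 and $\tau_*=\lceil\log_2(1/p)\rceil$ equally spaced levels, our main result (Proposition 4) replaces (1) by

$$\|\mathbb Q_n-\mathbb Q\|\le\frac{2\tau_*}{n},\qquad \sup_A\mathbb P\big[|\widehat{\mathbb Q}_n[A]-\mathbb Q[A]|>\varepsilon\big]\le2e^{-n\varepsilon^2/(12\tau_*)}.\tag{2}$$

These bounds hold for every $B$, every $G$, and every dimension. The choice of $G$ matters for the work per run, through a factor $D$ that does not involve the Markov chains. We bound $D$ for several classes of events, and show that in the worst case no algorithm based on membership tests can avoid such a factor.

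Section 2 describes GS and the staggered sweep. Section 3 contains the error and work bounds. Section 4 gives two bivariate examples. The first attains the order of the total variation bound in (2), and the second shows that the ordinary Gibbs sweep can need a power of $1/p$ runs. Section 5 concludes.

## 2 THE GENERALIZED SPLITTING METHOD WITH STAGGERED SWEEPS

Let $\mathbf Y$ have density $f$ on $\mathbb R^d$, let $B$ be a Borel set with $p=\mathbb P[\mathbf Y\in B]\in(0,1)$, and let $\mathbb Q[A]=\mathbb P[\mathbf Y\in A\mid\mathbf Y\in B]$. An implementation of GS consists of:

1. an integer splitting factor $s\ge2$;
2. an importance function $S$ and levels $0<\gamma_1<\dots<\gamma_\tau$, whose level sets $B_t=\{S>\gamma_t\}$ satisfy $B_\tau=B$;
3. for $1\le t<\tau$, a Markov kernel $\kappa_t$ on $B_t$ that leaves the restriction of $f$ to $B_t$ invariant.

The kernels need not have densities. We write $\kappa_tg(\mathbf x)=\int g(\mathbf y)\kappa_t(\mathrm d\mathbf y\mid\mathbf x)$, and $\|g\|_\infty$ for the supremum of $|g|$.

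**Algorithm 1** One run of GS

```
draw Y from f; let 𝒴_1 = {Y} if Y ∈ B_1, and 𝒴_1 = ∅ otherwise
for t = 1 to τ−1 do
    𝒴_{t+1} ← ∅
    for each state Y_0 in the list 𝒴_t do
        for j = 1 to s do
            draw Y_j from κ_t(· | Y_{j−1})
            if Y_j ∈ B_{t+1} then append Y_j to 𝒴_{t+1}
return 𝒴_τ
```

Let $H(A)=|\mathscr Y_\tau\cap A|$, counted with multiplicity, and let $M=H(B)$. Invariance gives, by induction on $t$, the unbiasedness property of L'Ecuyer, Botev, and Kroese (2018):

$$\mathbb E|\mathscr Y_t\cap A|=s^{t-1}\mathbb P[\mathbf Y\in A\cap B_t].\tag{3}$$

Thus $m:=\mathbb E[M]=ps^{\tau-1}$. We put $W(A)=H(A)/m$ and $W=M/m$, so that $\mathbb E[W(A)]=\mathbb Q[A]$. The random measure $\widehat{\mathbb Q}_n$ is the empirical distribution of all states returned by $n$ independent runs, the whole batch being redrawn if it is empty. Its expectation is $\mathbb Q_n$.

We now describe our implementation, which we call *staggered GS*. It takes the coordinates of $\mathbf Y$ to be independent exponentials of mean 1. This is a choice of parametrization. Every random vector can be generated as $\psi(\mathbf Y)$ by inverting successive conditional distribution functions, and our error bounds are preserved when $\psi$ is applied to the output.

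A set $G\subseteq(0,\infty)^d$ is *increasing* if $\mathbf y\in G$ and $\mathbf y'\ge\mathbf y$ coordinatewise imply $\mathbf y'\in G$. We choose an increasing set $G\supseteq B$, called the *envelope*, and take $G=B$ when $B$ is itself increasing. The boundary of $G$ in $(0,\infty)^d$ meets each line parallel to $(1,\dots,1)$ at most once, so it has probability zero. After removing this boundary from $G$ and $B$, we may assume that $G$ is open.

Take levels $0<\gamma_1<\dots<\gamma_\tau=1$. Put $S(\mathbf y)=2$ on $B$ and $S(\mathbf y)=\sup\{\gamma\in(0,1]:\mathbf y/\gamma\in G\}$ elsewhere. Then $B_t=\gamma_tG$ for $t<\tau$, and $B_\tau=B\subseteq\gamma_\tau G$. For networks, these are the level sets used by Botev et al. (2013), following Elperin, Gertsbakh, and Lomonosov (1991).

For $t<\tau$ and $1\le i\le d$, define the threshold

$$c_{t,i}(\mathbf y)=\inf\Big\{z>0:\Big(\frac{y_1}{\gamma_{t+1}},\dots,\frac{y_{i-1}}{\gamma_{t+1}},\,z,\,\frac{y_{i+1}}{\gamma_t},\dots,\frac{y_d}{\gamma_t}\Big)\in G\Big\},$$

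with $\inf\emptyset=\infty$. It does not depend on $y_i$. Algorithm 2 defines $\kappa_t$.

**Algorithm 2** One staggered sweep at level $t$, from $\mathbf y\in B_t$

```
for i = 1 to d do
    c ← c_{t,i}(y)
    y_i ← γ_t c + E_i        // E_i is a fresh exponential of mean 1
    if y_i ≤ γ_{t+1} c then return y        // the sweep is stopped
return y
```

Replacing $\gamma_{t+1}$ by $\gamma_t$ throughout gives the ordinary Gibbs sweep. Both sweeps compute at most $d$ thresholds of the same kind. We measure work in sweeps, and count the initial draw from $f$ as one sweep.

## 3 PROPERTIES OF THE METHOD

Sections 3.1 and 3.2 apply to every implementation of GS and reduce the error to a single number $V$. Section 3.3 bounds $V$ for staggered GS.

### 3.1 Moments of the Output of One Run

Define $u_\tau=\mathbb I_B$ and, for $t<\tau$,

$$u_t=\frac1s\sum_{j=1}^s\kappa_t^j\,u_{t+1}\ \text{ on }B_t,\qquad u_t=0\ \text{ elsewhere}.\tag{4}$$

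A state $\mathbf y\in\mathscr Y_t$ has on average $s^{\tau-t}u_t(\mathbf y)$ descendants in $\mathscr Y_\tau$. By invariance,

$$\int u_tf=p\qquad(1\le t\le\tau).\tag{5}$$

Let

$$b_t=\frac{\|u_t\|_\infty}{p\,s^{t-1}},\qquad V_t=b_\tau+(s-1)\sum_{r=t+1}^\tau b_r,\qquad V=V_1.$$

Since $u_t\le1$, summing a geometric series shows that $V\le1/p$ in all cases. The next proof uses two familiar branching process tools: decomposition at a common ancestor, as in Glasserman et al. (1999), and comparison with a fractional linear generating function.

**Proposition 1** For any implementation of GS, any Borel set $A\subseteq B$, and $0\le\lambda<1/V$,

$$\mathbb E[W(A)W]\le V\,\mathbb Q[A],\qquad \mathbb E[e^{\lambda W}]\le1+\frac{\lambda}{1-\lambda V}.\tag{6}$$

*Proof.* Let $W_{t,\mathbf y}(A)$ be $1/m$ times the number of returned states in $A$ that descend from a state $\mathbf y$ at level $t$. Set it to zero if $\mathbf y\notin B_t$, and let $w_t(\mathbf y,A)$ be its mean. We omit $A$ when $A=B$. Then $w_t(\mathbf y)\le b_t$. For $\mathbf y\in B_t$, given the chain $\mathbf Y_1,\dots,\mathbf Y_s$ started from $\mathbf y$, the measure $W_{t,\mathbf y}(\cdot)$ is a sum of independent terms distributed as $W_{t+1,\mathbf Y_j}(\cdot)$.

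We show by backward induction that

$$\mathbb E[W_{t,\mathbf y}(A)W_{t,\mathbf y}]\le V_t\,w_t(\mathbf y,A),\qquad \phi_t(\mathbf y):=\mathbb E[e^{\lambda W_{t,\mathbf y}}]-1\le\lambda_tw_t(\mathbf y),$$

where $\lambda_t=\lambda/(1-\lambda V_t)$. For $t=\tau$ and $\mathbf y\in B$ we have $W_{\tau,\mathbf y}=1/m=V_\tau$. The first claim is then an equality, and the second follows from $e^x-1\le x/(1-x)$ on $[0,1)$.

Assume both claims at level $t+1$. Expanding the product gives

$$\mathbb E[W_{t,\mathbf y}(A)W_{t,\mathbf y}]\le\mathbb E\sum_{j=1}^sw_{t+1}(\mathbf Y_j,A)\Big(V_{t+1}+\sum_{k\ne j}w_{t+1}(\mathbf Y_k)\Big)\le V_t\,w_t(\mathbf y,A).$$

For the second claim, let $a_j=\phi_{t+1}(\mathbf Y_j)$ and $a=\lambda_{t+1}b_{t+1}$. Then $0\le a_j\le a$ and $1-(s-1)a=(1-\lambda V_t)/(1-\lambda V_{t+1})>0$. Hence

$$\prod_{j=1}^s(1+a_j)-1=\sum_{j=1}^sa_j\prod_{k<j}(1+a_k)\le\frac{\sum_ja_j}{1-(s-1)a}\le\lambda_t\sum_{j=1}^sw_{t+1}(\mathbf Y_j).$$

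Taking expectations completes the induction. Integrating the claims for $t=1$ against $f$ gives (6). □

### 3.2 Sampling from the Pooled Output

Bounds of order $1/n$ in terms of a second moment are well known (Agapiou et al. 2017; Botev and L'Ecuyer 2020), as is the convexity argument behind (7) below (see Huggins and Roy 2019). We record the form that we need.

**Proposition 2** For any implementation of GS, any $n\ge1$, any Borel set $A\subseteq B$, and any $\varepsilon>0$,

$$\mathbb Q_n[A]\ge\frac{n}{n+V-1}\,\mathbb Q[A],\qquad \|\mathbb Q_n-\mathbb Q\|\le\frac{V-1}{n+V-1}\le\frac Vn,\tag{7}$$

$$\mathbb P\big[|\widehat{\mathbb Q}_n[A]-\mathbb Q[A]|>\varepsilon\big]\le2e^{-n\varepsilon^2/(6V)}.\tag{8}$$

*Proof.* Note that $V\ge\mathbb E[W^2]\ge1$. Consider one batch of $n$ runs, indexed by superscripts, and let $T=\sum_iW^{(i)}$. With the convention $0/0=0$, we have $\mathbb Q_n[A]=n\,\mathbb E[W^{(1)}(A)/T]/\mathbb P[T>0]$. If $\mathbb Q[A]>0$, the Cauchy–Schwarz inequality and (6) give

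$$\mathbb E\Big[\frac{W^{(1)}(A)}{T}\Big]\ge\frac{\mathbb Q[A]^2}{\mathbb E[W^{(1)}(A)\,T]}\ge\frac{\mathbb Q[A]}{V+n-1}.$$

This proves the first part of (7). Applying it to $A$ and to $B\setminus A$ proves the second.

For (8), by passing to $B\setminus A$, it suffices to bound the probability of an upward deviation by $e^{-n\varepsilon^2/(6V)}$. We may assume that $q=\mathbb Q[A]+\varepsilon<1$. The variable $Z=W(A)-qW$ has mean $-\varepsilon$ and satisfies $|Z|\le W$. Therefore

$$\mathbb E[e^{\lambda Z}]\le1-\lambda\varepsilon+\mathbb E[e^{\lambda W}-1-\lambda W]\le1-\lambda\varepsilon+\frac{\lambda^2V}{1-\lambda V}.$$

For $\lambda=\varepsilon/((2+\varepsilon)V)$, the right side equals $1-\lambda\varepsilon/2$, which is at most $e^{-\varepsilon^2/(6V)}$. The event $F=\{\sum_iZ^{(i)}\ge0\}$ thus has probability at most $e^{-n\varepsilon^2/(6V)}$. It contains the upward deviation. It also contains $\{T=0\}$, so $\mathbb P[F\mid T>0]\le\mathbb P[F]$. □

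With $V\le1/p$, this gives the bounds $1/(np)$ and $2e^{-np\varepsilon^2/6}$ in the full generality of (1). To remove the factor $1/p$, we must show that no state at an early level has too good a chance of reaching $B$.

### 3.3 Logarithmic Bounds for Staggered Sweeps

The key fact is that a staggered sweep cannot put much mass on a small subset of the next level set, wherever it starts. The proof treats the transition density of one sweep as an importance sampling density, a device also used by Botev, L'Ecuyer, and Tuffin (2011).

**Proposition 3** The kernel $\kappa_t$ of Algorithm 2 leaves the restriction of $f$ to $B_t$ invariant. Moreover, let $\theta=\gamma_t/\gamma_{t+1}$. For every $\mathbf x\in B_t$ and every bounded measurable $g\ge0$ that vanishes outside $\gamma_{t+1}G$,

$$\kappa_tg(\mathbf x)\le\|g\|_\infty^{\theta}\Big(\int gf\Big)^{1-\theta}.\tag{9}$$

*Proof.* For $0\le i\le d$, let

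$$G_i=\big\{\mathbf y:(y_1/\gamma_{t+1},\dots,y_i/\gamma_{t+1},\,y_{i+1}/\gamma_t,\dots,y_d/\gamma_t)\in G\big\}.$$

Since $G$ is increasing, $B_t=G_0\supseteq G_1\supseteq\dots\supseteq G_d=\gamma_{t+1}G$. Since it is also open,

$$\mathbf y\in G_{i-1}\iff y_i>\gamma_tc_{t,i}(\mathbf y),\qquad \mathbf y\in G_i\iff y_i>\gamma_{t+1}c_{t,i}(\mathbf y).$$

Let $\Pi_i$ be the kernel that replaces $y_i$ by $\gamma_tc_{t,i}(\mathbf y)+E_i$ if $\mathbf y\in G_{i-1}$, and does nothing otherwise. By the memoryless property, on $G_{i-1}$ it is the Gibbs update of coordinate $i$ for $f$ restricted to $G_{i-1}$. It therefore preserves the restrictions of $f$ to $G_{i-1}$ and to $B_t\setminus G_{i-1}$. Algorithm 2 stops at the first $i$ for which the updated state is outside $G_i$. The kernels $\Pi_{i+1},\dots,\Pi_d$ would leave such a state unchanged, because the sets are nested. Hence $\kappa_t=\Pi_1\cdots\Pi_d$, and invariance follows.

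Now fix $\mathbf x$ and write $c_i=c_{t,i}(y_1,\dots,y_{i-1},x_i,\dots,x_d)$, which is a function of $y_1,\dots,y_{i-1}$ only. Define

$$r(\mathbf y)=\prod_{i=1}^de^{\gamma_{t+1}c_i}\,\mathbb I(y_i>\gamma_{t+1}c_i),$$

where a factor is zero if $c_i=\infty$. The $i$th factor has integral at most 1 against $e^{-y_i}\mathrm dy_i$. Integrating over $y_d,y_{d-1},\dots,y_1$, in this order, gives $\int rf\le1$.

A stopped sweep ends outside $G_d$, where $g$ vanishes. On the event that the sweep passes all $d$ tests, its output has the subprobability density

$$\prod_{i=1}^de^{-(y_i-\gamma_tc_i)}\,\mathbb I(y_i>\gamma_{t+1}c_i)=r(\mathbf y)^\theta f(\mathbf y).$$

By Hölder's inequality,

$$\kappa_tg(\mathbf x)=\int(gr)^\theta g^{1-\theta}f\le\Big(\int grf\Big)^\theta\Big(\int gf\Big)^{1-\theta},$$

and $\int grf\le\|g\|_\infty$. □

To state the work bound, we define

$$D=\sup_{0<\gamma\le1}\frac{\mathbb P[\mathbf Y\in\gamma G]}{p^\gamma}\in[1,1/p].\tag{10}$$

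The following is our main result.

**Proposition 4** For staggered GS, with any dimension $d$, any event $B$ with $0<p<1$, and any envelope $G$,

$$\|u_t\|_\infty\le p^{1-\gamma_t}\qquad(1\le t\le\tau).\tag{11}$$

If $s=2$ and $\gamma_t=t/\tau$, then

$$mV\le\tau\max(1,2m),\qquad \mathbb E[\text{sweeps in one run}]\le D\tau\max(1,2m).\tag{12}$$

If in addition $\tau=\tau_*=\lceil\log_2(1/p)\rceil$, then $V\le2\tau_*$, both bounds in (2) hold for all $n\ge1$ and $\varepsilon>0$, and a run takes at most $2D\tau_*$ sweeps on average.

*Proof.* A Markov kernel does not increase the supremum of a function, so (4) gives $\|u_t\|_\infty\le\sup_{B_t}\kappa_tu_{t+1}$. We apply (9) to $g=u_{t+1}$, whose integral against $f$ is $p$ by (5). This yields

$$\frac{\|u_t\|_\infty}{p}\le\Big(\frac{\|u_{t+1}\|_\infty}{p}\Big)^{\gamma_t/\gamma_{t+1}}.$$

The exponents telescope, and $\|u_\tau\|_\infty=1=\gamma_\tau$. Thus $\|u_t\|_\infty/p\le p^{-\gamma_t}$, which is (11).

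For $s=2$ and $\gamma_t=t/\tau$, we have $2m=2^\tau p$, so

$$mb_t=2^{\tau-t}\|u_t\|_\infty\le(2m)^{1-t/\tau}\le\max(1,2m).$$

Since $V$ is a sum of $\tau$ terms of the form $b_t$, the first part of (12) follows. By (3) and (10), the expected number of sweeps is

$$1+\sum_{t=1}^{\tau-1}2^t\,\mathbb P[\mathbf Y\in\gamma_tG]\le1+D\sum_{t=1}^{\tau-1}(2m)^{t/\tau},$$

which gives the second part. Finally, $\tau=\tau_*$ means that $1\le2m<2$, and Proposition 2 completes the proof. □

Equally spaced levels need not follow the usual rule that half of the states pass each level. If instead $s=2$ and $\mathbb P[\mathbf Y\in B_t]=2^{-t}$ for all $t$, then (10) and (11) give $b_t\le2D$. In that case $V\le2D\tau$ and a run takes $\tau$ sweeps on average, so the factor $D$ moves from the work per run to the number of runs.

For $B=G$, integrating (11) over $B_t$ gives $\mathbb P[\mathbf Y\in\gamma G]\ge p^\gamma$. This is the classical increasing failure rate average inequality (Birnbaum, Esary, and Marshall 1966; Block and Savits 1980). Thus (11) can be read as a version of that inequality that holds from every starting state.

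### 3.4 Exponential Convergence and an Unknown Number of Levels

The exponential moment in (6) allows a faster rate than those of Botev and L'Ecuyer (2020), if we change how the output is selected. We apply approximate rejection sampling (Block and Polyanskiy 2023) to whole runs. Given $K>0$, accept each run with probability $\min(1,M/K)$, and return a uniformly chosen state of the first accepted run. Let $\widetilde{\mathbb Q}_K$ be the distribution of this state.

**Proposition 5** Consider staggered GS with $s=2$ and $\gamma_t=t/\tau$.

(a) If $\tau=\tau_*$, then $\|\widetilde{\mathbb Q}_K-\mathbb Q\|\le2e^{-K/(4\tau_*)}$, and the expected number of runs is at most $2\tau_*+2K$.

(b) Let $0<\varepsilon<1$ and $\ell=\lceil\ln(3/\varepsilon)\rceil$. For $\tau=1,2,\dots$ in turn, make up to $9\tau\ell^2$ runs with $K=4\tau\ell$, and stop at the first acceptance. This procedure uses neither $p$ nor $D$. Its output distribution is within $\varepsilon$ of $\mathbb Q$ in total variation, and it takes $\mathcal O(D\tau_*^3\ell^2)$ sweeps on average, with an absolute constant.

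*Proof.* Fix any $\tau$, and let $k=K/m$ and $\eta=\mathbb E[(W-k)^+]$. Then

$$\widetilde{\mathbb Q}_K[A]=\frac{\mathbb E[W(A)\min(1,k/W)]}{1-\eta}\le\frac{\mathbb Q[A]}{1-\eta},$$

so $\|\widetilde{\mathbb Q}_K-\mathbb Q\|\le\eta$. For $w\ge0$ and $\lambda>0$, we have $(w-k)^+\le\lambda^{-1}e^{-\lambda k}(e^{\lambda w}-1)$. Taking $\lambda=1/(2V)$ in (6) gives $\eta\le2e^{-K/(2mV)}$. By the Cauchy–Schwarz inequality and (6), a run is accepted with probability at least

$$\mathbb E\Big[\frac{W}{W+k}\Big]\ge\frac1{\mathbb E[W(W+k)]}\ge\frac1{V+K/m}.$$

We now use (12). If $\tau\le\tau_*$, then $mV\le2\tau$, and the error is at most $2e^{-K/(4\tau)}$. If $\tau\ge\tau_*$, then $m\ge1/2$ and $V\le2\tau$, and the acceptance probability is at least $1/(2\tau+2K)$. This proves (a).

In (b), note that $\ell\ge2$. Conditional on stopping at a given stage $\tau\le\tau_*$, the error is at most $2e^{-\ell}$. At a stage $\tau\ge\tau_*$, each run is accepted with probability at least $1/(9\tau\ell)$, so the stage fails with probability at most $e^{-\ell}$. The total error is therefore at most $3e^{-\ell}\le\varepsilon$. By (12), the expected number of sweeps is at most

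$$18D\ell^2\Big(\sum_{\tau\le\tau_*}\tau^2+\sum_{j\ge1}(2e^{-\ell})^j(\tau_*+j)^2\Big)=\mathcal O(D\tau_*^3\ell^2).\qquad\square$$

### 3.5 Discussion of the Work per Run

A small number of runs is useful only if the runs are affordable. The envelope $G=(0,\infty)^d$ is always allowed, but it has $D=1/p$ and amounts to plain rejection. The next proposition collects cases in which $D$ is much smaller. Its arguments are standard; for the contraction argument in (b), see Karger (1999).

**Proposition 6**

(a) If $B=G$ is a union of $N$ orthants $\{\mathbf y>\mathbf a\}$, with $\mathbf a\in[0,\infty)^d$, then $D\le N$. This covers the failure of any coherent system with independent components and $N$ minimal cuts, where component $i$ fails when $Y_i>a_i$.

(b) If $B=G$ is the event that these failures disconnect a connected undirected graph with $v$ nodes, whose links are the components, then $D\le\binom v2$.

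(c) If membership in $G$ depends on only $k\ge1$ coordinates, then $D\le(\mathbb P[\mathbf Y\in G]/p)\,(1+\ln(1/p))^{k-1}$.

*Proof.* (a) Scaling an orthant by $\gamma$ raises its probability to the power $\gamma$, and each orthant has probability at most $p$.

(b) Let link $i$ appear at time $Y_i/a_i$, which is exponential with rate $a_i$. Then $\mathbf Y\in\gamma G$ means that the graph is not yet connected at time $\gamma$. Let $c$ be the smallest total rate of a cut, so that $p\ge e^{-c}$. While there are $j$ connected components, the links between them have total rate at least $jc/2$. The connection time is thus stochastically at most a sum of independent exponentials with rates $jc/2$, for $j=2,\dots,v$. This sum is distributed as the second largest of $v$ independent exponentials with rate $c/2$. It exceeds $\gamma$ with probability at most $\binom v2e^{-c\gamma}\le\binom v2p^\gamma$.

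(c) Write $\mathbb P[\mathbf Y\in G]=e^{-L}$, so that $L\le\ln(1/p)$. The set $G$ contains the orthant above each of its points, so the $k$ relevant coordinates of any such point sum to at least $L$. The Erlang tail formula gives

$$\mathbb P[\mathbf Y\in\gamma G]\le e^{-\gamma L}\sum_{j<k}\frac{(\gamma L)^j}{j!}\le e^{-\gamma L}(1+L)^{k-1}.$$

It remains to note that $(e^{-L}/p)^\gamma\le e^{-L}/p$. □

Part (c) also applies to events that are not monotone. Suppose that $Z_1,\dots,Z_k$ are independent with quantile functions $F_i^{-1}$, and that the rare event is $\mathbf Z\notin\mathcal C$ for a convex Borel set $\mathcal C$. Take $d=2k$, and let $Z_i$ be the left or right endpoint of the interval $[F_i^{-1}(e^{-Y_i}/2),\,F_i^{-1}(1-e^{-Y_i}/2)]$ according as $Y_{k+i}\le\ln2$ or not. Let $G$ be the event that the product of these intervals is not contained in $\mathcal C$. This set is increasing and contains $B$. On $G$, at least one of the $2^k$ vertices of the box lies outside $\mathcal C$, so $\mathbb P[\mathbf Y\in G]\le2^kp$. Hence $D\le2^k(1+\ln(1/p))^{k-1}$. A membership test for $G$ takes at most $2^k$ tests for $\mathcal C$.

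Specialized algorithms exist when the minimal cuts are listed (Karp, Luby, and Madras 1989) and for graph unreliability (Karger 1999; Cen, Li, and Panigrahi 2025). We do not claim to improve their running times. Staggered GS needs no description of the cuts: for a coherent system, each threshold in Algorithm 2 is either $0$ or $a_i$, and one test of the system decides which. With this kind of access, a factor of order $D$ cannot be avoided in the worst case.

**Proposition 7** Let $k\ge1$, $d=2k+1$, and $N=\binom dk$. There is a family of increasing events, each with $D\le N+1$ and $\ln(1/p)\le k\ln(8N)$, that has the following property. Suppose that a randomized algorithm learns about the event only through membership tests, and has total variation error at most $1/8$ on every member. Then it makes at least $(N-2)/8$ tests on average on some member.

*Proof.* Let $a=\ln(8N)$, $I(\mathbf y)=\{i:y_i>a\}$, and $R=\{|I|\ge k+1\}$. For each set $C$ of $k$ indices, let $B^C=R\cup\{I=C\}$. This is a union of $N+1$ orthants, and its probability is at least $e^{-ka}$. Since $\mathbb P[\mathbf Y\in R]\le Ne^{-(k+1)a}$, the conditional probability of $\{I=C\}$ given $B^C$ is at least $7/8$.

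Suppose that the algorithm makes at most $T$ tests on average on every member. By Markov's inequality, on $B^C$ it returns a point with $I=C$ within $4T$ tests with probability at least $3/4-1/4=1/2$. Run it with the same random numbers on $R$, allowing at most $4T$ tests. The two executions agree until a point with $I=C$ is tested. So the execution on $R$ tests or returns such a point with probability at least $1/2$. It can do this for at most $4T+1$ sets $C$. Summing over $C$ gives $N/2\le4T+1$. □

Since $k\le\log_2N$, Proposition 5 matches this lower bound on this family up to a power of $\log N$.

## 4 TWO BIVARIATE EXAMPLES

In both examples we take $d=2$, $G=B$, $s=2$, $\tau=\tau_*$, and $\gamma_t=t/\tau$.

### 4.1 The Order of the Bound Is Attained

We use the L-shaped event of L'Ecuyer, Botev, and Kroese (2018), in exponential coordinates and with unequal arms. Given $\tau$, let $a_1=\tau\ln2$, $a_2=(\tau+1)\ln2$, and $B=\{y_1>a_1\}\cup\{y_2>a_2\}$. Then $p=2^{-\tau}(3/2-2^{-\tau-1})$, so that $\tau_*=\tau$. Put $A_1=\{y_1>a_1\}$ and $A_2=B\setminus A_1$.

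**Proposition 8** For staggered GS on this event,

$$\lim_{\tau\to\infty}\lim_{n\to\infty}\frac n\tau\big(\mathbb Q[A_1]-\mathbb Q_n[A_1]\big)=\frac4{27}-\frac2{27\ln2}>0.04.$$

*Proof.* Write $W_i=W(A_i)$, $q_i=\mathbb Q[A_i]$, and $Z=W_1-q_1W=q_2W_1-q_1W_2$. As $\tau\to\infty$, we have $q_1\to2/3$, $q_2\to1/3$, and $m\to3/4$.

First fix $\tau$, and use bars for averages over $n$ runs. With $0/0=0$,

$$\bar Z/\bar W=\bar Z(2-\bar W)+(\bar Z/\bar W)(\bar W-1)^2.$$

The first term has mean $-\mathbb E[ZW]/n$. The second has mean $o(1/n)$ by the Cauchy–Schwarz inequality, because $|\bar Z/\bar W|\le1$, $\bar Z/\bar W\to0$ almost surely, and $\mathbb E[(\bar W-1)^4]=\mathcal O(n^{-2})$. The probability of an empty batch tends to zero. Hence

$$\lim_{n\to\infty}n\big(\mathbb Q[A_1]-\mathbb Q_n[A_1]\big)=q_2\mathbb E[W_1^2]-q_1\mathbb E[W_2^2]+(q_2-q_1)\mathbb E[W_1W_2].\tag{13}$$

We now estimate these moments. Let $\rho_i=e^{-a_i/\tau}\le1/2$. Let $P_t^i$ be the set where $y_i>\gamma_ta_i$ and $y_{3-i}\le\gamma_ta_{3-i}$. It has probability $\rho_i^t+\mathcal O(4^{-t})$, and $B_t\setminus(P_t^1\cup P_t^2)$ has probability at most $4^{-t}$.

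Consider a sweep from $P_t^i$, and suppose that $E_{3-i}\le\gamma_ta_{3-i}$, which has probability at least $1-2^{-t}$. Algorithm 2 then returns a state of $P_t^i$. This state lies in $P_{t+1}^i$ if $E_i>a_i/\tau$, and outside $B_{t+1}$ otherwise. Thus, apart from an event of probability at most $2^{1-t}$, the two successive sweeps from a state of $P_t^i$ pass the next level according to two independent Bernoulli$(\rho_i)$ variables, and land in $P_{t+1}^i$ when they do.

Put $\omega_t^i=(2\rho_i)^{\tau-t}/m$ and

$$\delta_t=\max_{i,j}\ \sup_{\mathbf y\in P_t^i}\big|w_t(\mathbf y,A_j)-\mathbb I(i=j)\,\omega_t^i\big|.$$

Both $w_t$ and $\omega_t^i$ lie in $[0,2]$, by (11) and $m\ge1/2$. Since $\omega_t^i=2\rho_i\omega_{t+1}^i$ and $2\rho_i\le1$, the preceding paragraph gives $\delta_t\le\delta_{t+1}+2^{3-t}$. As $\delta_\tau=0$, we obtain $\delta_t\le2^{4-t}$.

Grouping ordered pairs of returned states by their last common ancestor, and using (3), we have

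$$\mathbb E[W_iW_j]=\mathbb I(i=j)\frac{q_i}m+\sum_{t=1}^{\tau-1}2^{t-1}\int_{B_t}\sum_{k=1}^2\mathbb E_{\mathbf y}\big[w_{t+1}(\mathbf Y_k,A_i)\,w_{t+1}(\mathbf Y_{3-k},A_j)\big]f(\mathbf y)\,\mathrm d\mathbf y,$$

where $\mathbf Y_1,\mathbf Y_2$ is the chain started from $\mathbf y$. Because $2^t\mathbb P[\mathbf Y\in B_t]\le2$, the term of index $t$ equals

$$\mathbb I(i=j)(2\rho_i)^t(\rho_i\omega_{t+1}^i)^2+\mathcal O(2^{-t})=\mathbb I(i=j)\frac{(2\rho_i)^{2\tau-t}}{4m^2}+\mathcal O(2^{-t}),$$

uniformly in $\tau$. Here $2\rho_1=1$ and $2\rho_2=2^{-1/\tau}$. It follows that $\mathbb E[W_1W_2]=\mathcal O(1)$, that $\mathbb E[W_1^2]/\tau\to4/9$, and that

$$\mathbb E[W_2^2]/\tau\to\frac49\int_0^12^{x-2}\,\mathrm dx=\frac1{9\ln2}.$$

Substituting in (13) gives the result. □

The proof also shows that a sweep at level $t$ leaves its arm $P_t^i$ with probability at most $2^{-t}$, although both arms keep a substantial share of the mass. The last kernel therefore needs at least of order $1/p$ sweeps to mix. The bounds (2) hold nonetheless, and here $D\le2$.

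### 4.2 The Ordinary Gibbs Sweep Can Fail

For staggered GS, $\mathbb P[M>0]\ge1/\mathbb E[W^2]\ge1/(2\tau_*)$. We show that this can fail by a power of $p$ without the staggering. Let $\delta=1/50$ and

$$B=\{\mathbf y:y_1>a,\ \ y_1+(1+\delta)y_2>(2+\delta)a\}.$$

**Proposition 9** This event has $D\le51$. If Algorithm 2 is replaced by the ordinary Gibbs sweep that updates $y_1$ and then $y_2$, with the same levels and splitting factor, then $\mathbb P[M>0]=\mathcal O(p^{1/1000})$ as $a\to\infty$.

*Proof.* For $b\ge\gamma a$,

$$\mathbb P[\mathbf Y\in\gamma B,\ Y_1>b]\le\int_b^\infty e^{-z}e^{-((2+\delta)\gamma a-z)/(1+\delta)}\,\mathrm dz=51\,e^{-2\gamma a-(b-\gamma a)/51}.\tag{14}$$

Also, $B$ contains the orthant above $(a,a)$. Therefore $e^{-2a}\le p\le51e^{-2a}$, $D\le51$, and $2a=\tau\ln2+\mathcal O(1)$.

Let $t=\lceil\tau/2\rceil$. By (3) and (14), the expected number of states of $\mathscr Y_t$ with $y_1>3a/4$ is $\mathcal O(e^{-a/204})=\mathcal O(e^{-0.0016\tau})$. The other states of $\mathscr Y_t$ have in total $m\,\nu_t[y_1\le3a/4]$ returned descendants on average, where $\nu_t$ is the probability measure with density $u_tf/p$. It remains to bound this quantity.

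The adjoint of the ordinary sweep with respect to $f$ is the reverse sweep, which updates $y_2$ and then $y_1$. By (4), a draw from $\nu_t$ is obtained by starting from $\nu_\tau=\mathbb Q$ and applying one or two reverse sweeps, with equal probability, at each of the levels $\tau-1,\dots,t$. This makes at most $\tau$ sweeps, all at levels $\gamma\ge1/2$.

At such a level, put $\beta=(2+\delta)\gamma a\ge a$. The reverse sweep sets $y_2'=(\beta-y_1)^+/(1+\delta)+E_2$, and then

$$y_1'\ge\beta-(1+\delta)y_2'+E_1\ge\min(a,y_1)+E_1-(1+\delta)E_2.$$

For $h(\mathbf y)=e^{\delta(a-y_1)}$, it follows that $\mathbb E[h(\mathbf y')\mid\mathbf y]\le\varphi\,(h(\mathbf y)+1)$, where

$$\varphi=\frac1{(1+\delta)(1-\delta-\delta^2)}\in(1,e^{0.001}).$$

Since $h\le1$ on $B$, induction gives $\int h\,\mathrm d\nu_t\le(\tau+1)\varphi^\tau$. We have $\delta a/4=\tau\ln2/400+\mathcal O(1)$ and $\ln2/400>0.00173$. By Markov's inequality,

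$$\nu_t[y_1\le3a/4]\le(\tau+1)\varphi^\tau e^{-\delta a/4}=\mathcal O(e^{-0.0007\tau}).$$

As $m<1$, adding the two contributions gives $\mathbb P[M>0]=\mathcal O(e^{-0.0007\tau})=\mathcal O(p^{1/1000})$. □

We have not optimized the exponent. On this event, the ordinary sweep needs on average a power of $1/p$ runs to return any state. Staggered GS reaches total variation error $\varepsilon$ in $\mathcal O(\log^2(1/p)\log(2/\varepsilon))$ sweeps on average, by Propositions 4 and 5(a).

## 5 CONCLUSION

For a model written in independent exponentials and any increasing envelope of the rare event, GS with staggered sweeps, splitting factor 2, and $\lceil\log_2(1/p)\rceil$ equally spaced levels has total variation error at most $2\lceil\log_2(1/p)\rceil/n$. This order is attained, and the bound does not require the kernels to mix. The work per run carries the factor $D$, which is moderate for several standard classes of events but can be large in general. It would be useful to know when additional mixing can offset a large $D$, and how to construct good envelopes for non-monotone events in high dimension.
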